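\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\rea{\mathbb{R}}
\def\calt{\mathcal{T}}
\def\col{\operatorname{col}}
\def\tr{\operatorname{tr}}
\def\bul{\medskip\noindent $\bullet\;\;$}

\begin{document}

\begin{frontmatter}

\title{The Price of Exponential Parameter Estimation Without Division: A Sharp
Trade-off Between Rate and Peaking in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a division-free algorithm can estimate the parameters of
a noise-free, discrete-time linear regression equation $Y=\Omega\theta$ when the
regressor is bounded but no bound is known. Division-free means that every
update is a polynomial of degree at most $D$, with coefficients that may depend
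on time. The energy pumping-and-damping estimator of Korotina et al.\ is of this
kind. Let $W(M)$ be the worst transient error for regressors of amplitude at
most $M$, let $\kappa=\limsup_{M\to\infty}M^{-1}\log W(M)$, and let
$\rho(\sigma)$ be the exponential rate guaranteed when the level of interval
excitation is at least $\sigma$. We prove that exponential convergence forces
$\kappa>0$, even under persistent excitation, and that
\[
\rho(\sigma)\le\frac{2}{\pi}\,\kappa\,\sigma\log D,\qquad
\int_0^\infty\frac{\rho(\sigma)}{\sigma^2}\,d\sigma\le\kappa\log D .
\]
Both constants are optimal. They are approached by finite-dimensional estimators
with precomputed, time-varying coefficients that converge exponentially under
interval excitation alone. In particular, a rate that is independent of the
excitation, which pumping-and-damping achieves in continuous time with no
overshoot, requires $\kappa=\infty$ in every division-free discrete-time
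implementation. The integral bound also applies to the identification of linear
time-invariant systems.
\end{abstract}

\begin{keyword}
Parameter estimation, Interval excitation, Normalization, Peaking, Fundamental
limitations
\end{keyword}

\end{frontmatter}

\section{Introduction and Problem Formulation}
\label{sec1}

Many problems of identification and adaptive control reduce to the estimation of
a constant vector $\theta\in\rea^q$ from a {\em linear regression equation}
(LRE)
\begin{equation}
\label{lre}
Y(k)=\Omega(k)\theta ,
\end{equation}
where $Y(k)\in\rea^n$ and the bounded regressor $\Omega(k)\in\rea^{n\times q}$
are measured. The classical estimators converge exponentially under
{\em persistent excitation} (PE) \cite{GOOSIN,SASBOD}. Concurrent and composite
learning \cite{CHOetal,PANYU} store past data and need only {\em interval
excitation} (IE). Korotina et al.\ \cite{KORetal} obtained exponential
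convergence under IE without a data stack. They follow the dynamic regressor
extension and mixing (DREM) procedure \cite{ARAetal} with a version of the LRE
generator of \cite{BOBetal}, which pumps energy into a new scalar regressor. In
continuous time (CT) their estimator is a polynomial differential equation. Its
error never overshoots, and its guaranteed asymptotic rate does not depend on
the excitation.

The discrete-time (DT) estimator of \cite{KORetal} is based on an Euler
approximation with step $T$, and it is analyzed after discarding the terms in
$T^2$. The removal of this assumption is left open there, and two routes are
discussed: a discretization of higher order, and a direct DT design of the free
signals of the generator. Later DT estimators \cite{WANetal,ORTROMARA} converge
exponentially under IE for regressors of every amplitude. They rely on
{\em normalization}, that is, they divide by a function of the data.

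We ask what is lost without this division. Thus, we consider all estimators
whose update is a polynomial of degree at most $D$, and we require them to work
with no prior bound on the regressor. Besides the estimator of \cite{KORetal},
polynomial updates cover unnormalized gradient schemes and explicit
discretizations of polynomial CT estimators. They are also the natural class
when addition and multiplication are the only native operations, as in encrypted
control \cite{DARetal}. We measure performance by the worst transient error
$W(M)$ at regressor amplitude $M$, by its growth exponent $\kappa$, and by the
rate $\rho(\sigma)$ guaranteed at excitation level $\sigma$. For the noise-free
LRE \eqref{lre}, our contributions are the following.

\begin{enumerate}
\item[{\bf C1}] We prove that an estimator of this class that converges
exponentially for all PE regressors has $W(M)\ge e^{cM}$ for some $c>0$ and
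arbitrarily large $M$. Moreover, $\rho(\sigma)\le\frac2\pi\kappa\sigma\log D$,
and $\rho$ obeys an integral constraint of Bode type. These bounds allow any
memory size and any time variation of the coefficients.
\item[{\bf C2}] We construct an estimator with $O(q^2)$ bounded states and
precomputed, time-varying coefficients that converges exponentially for every
bounded IE regressor and satisfies $W(M)\le e^{\kappa M}$. For a prescribed
level $\sigma$ and $\varepsilon>0$, it meets both bounds of {\bf C1} within a
factor $1-\varepsilon$. The constant in $O(q^2)$ depends on $D$ and
$\varepsilon$.
\item[{\bf C3}] We treat smaller and larger peaks. Under a regularity
condition, convergence is possible exactly when
$\int_1^\infty M^{-2}\log W(M)\,dM=\infty$. A peak $e^{M^\alpha}$, with
$1<\alpha\le2$, allows doubly exponential convergence, and we find the optimal
exponent.
\end{enumerate}

The closest results known to us come from optimization. Transients that are
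exponential in an unknown smoothness constant appear in the analysis of gradient
descent with decreasing steps \cite{MOUBAC}, and Yang et al.\ \cite{YANetal}
prove that they are unavoidable for the steps $\eta/\sqrt{k+1}$. Arjevani and
Shamir \cite{ARJSHA} reduce lower bounds for linear iterations with arbitrary
schedules to polynomial approximation, assuming that the smoothness constant is
known. We use a reduction of the same type, but our iterations are nonlinear and
the amplitude is unknown, which leads to weighted approximation on the whole
real line. The integral criterion in {\bf C3} is the classical one for
Bernstein's approximation problem, with necessity due to Hall and sufficiency,
for regular weights, due to Izumi and Kawata and to Carleson; see
\cite{KOO,LUB}. It is also known that, for the weight $e^{-|x|}$, the
approximation error is governed by the logarithm of the degree \cite{FREetal}.
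We claim no novelty for these analytic facts. What we add is the exact trade-off
for recursive estimators, including a recursion of fixed dimension and degree
that approaches it. This recursion combines the regressor extension of
\cite{KRE}, the heavy-ball flow \cite{POL} and repeated powering in the spirit
of \cite{SCH}.

Section \ref{sec2} contains the definitions and two lemmas. The main results are
proved in Section \ref{sec3} and discussed in Section \ref{sec4}. Section
\ref{sec5} deals with linear time-invariant (LTI) systems, and Section
\ref{sec6} concludes. The acronyms are collected in the Appendix.

\medskip
\noindent{\bf Notation.} $|\cdot|$ is the Euclidean or the induced matrix norm,
and $\|\Omega\|:=\sup_k|\Omega(k)|$ is the {\em amplitude} of $\Omega$. The
vectors $e_1,\dots,e_q$ are the standard basis of $\rea^q$, and $\mathrm{i}$ is
the imaginary unit. Logarithms are natural, $x_+:=\max\{x,0\}$ and
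$\log^\pm x:=(\pm\log x)_+$. The estimation error is
$\tilde\theta:=\hat\theta-\theta$.

\section{Background Material}
\label{sec2}

This section defines the estimators and their performance indices, recalls the
estimator of \cite{KORetal}, and gives one lemma for the lower bounds and one
for the constructions.

\begin{definition}
\label{def1}
A bounded regressor is IE if $\sum_{j=0}^{k_d}\Omega^\top(j)\Omega(j)$ is
positive definite for some $k_d$. It is PE if
$\sum_{j=k}^{k+k_b}\Omega^\top(j)\Omega(j)\ge C_bI$ for some $k_b$, some $C_b>0$
and all $k$. Fix any weights $g_j>0$ with $\sum_{j\ge0}g_j=1$. The
{\em excitation level} of $\Omega$ is
\[
\sigma(\Omega):=\lambda_{\min}^{1/2}\Big(\sum_{j\ge0}g_j\,\Omega^\top(j)\Omega(j)\Big).
\]
\end{definition}

Note that $\sigma(\Omega)>0$ if and only if $\Omega$ is IE. For a constant
scalar regressor, the level equals the amplitude. The constants in our bounds do
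not depend on the weights.

\begin{definition}
\label{def2}
A {\em division-free estimator of degree $D\ge2$} is a recursion
\begin{equation}
\label{est}
x(k+1)=F_k\big(x(k),\Omega(k),Y(k)\big)
\end{equation}
with a fixed initial state, where each $F_k$ is a real polynomial map of total
degree at most $D$. The estimate $\hat\theta(k)$ consists of the first $q$
entries of $x(k)$, and $\hat\theta(0)=0$.\footnote{Another initial guess is
handled by replacing $\theta$ with $\theta-\hat\theta(0)$ and $Y$ with
$Y-\Omega\hat\theta(0)$.} The dimension of $x(k)$ may depend on $k$. If it does
not, the estimator is {\em finite-dimensional}.
\end{definition}

\begin{definition}
\label{def3}
The {\em peak}, the {\em peaking exponent} and the {\em rate} of an estimator
are
\begin{align*}
W(M)&:=\sup\big\{|\tilde\theta(k)|\;:\;k\ge0,\ \|\Omega\|\le M,\ |\theta|\le1\big\},\\
\kappa&:=\limsup_{M\to\infty}\frac{\log W(M)}{M},\\
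\rho(\sigma)&:=\inf\Big\{\liminf_{k\to\infty}\frac1k\log\frac1{|\tilde\theta(k)|}
\;:\;\|\Omega\|<\infty,\ \sigma(\Omega)\ge\sigma,\ |\theta|\le1\Big\}.
\end{align*}
\end{definition}

Infinite values are allowed. The functions $W\ge1$ and $\rho$ are
non-decreasing, and $\rho\ge0$ if $W$ is finite. The rate is purely asymptotic,
so the constant in front of the exponential may depend on the regressor in any
way. For $M>0$, the peak does not change if only PE regressors are admitted,
because every finite record can be continued to a PE regressor with the same
bound.

\subsubsection*{The pumping-and-damping estimator}

In \cite{KORetal}, DREM produces a scalar regressor $\Delta\ge0$, which drives
\[
\dot\Phi_1=-\mu\Delta\Phi_1\Phi_2,\qquad
\dot\Phi_2=\mu\Delta\Phi_1^2+\big(\beta-\tfrac12|\Phi|^2\big)\Phi_2,\qquad
\Phi(0)=\col(1,0),
\]
with $\mu>0$ and $\beta>\frac12$. The errors obey
$\dot{\tilde\theta}_j=-\gamma\Phi_2^2\tilde\theta_j$ with $\gamma>0$, so they
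never grow. The proof of \cite[Proposition 4]{KORetal} shows that
$0\le\Phi_1\le1$, that $\Phi_2\ge0$, and that $\Phi_2$ becomes positive under
IE. Hence $\dot\Phi_2\ge(\beta-\frac12-\frac12\Phi_2^2)\Phi_2$, and the
asymptotic rate is at least $\gamma(2\beta-1)$ for every IE regressor.

The DT version is division-free. If its generator receives a single pulse
$\Delta(0)=a$, then $\Phi_2(1)=T\mu a$ and, from then on,
\[
\Phi_2(k+1)=\big[1+T(\beta-\tfrac12)-\tfrac12T\Phi_2^2(k)\big]\Phi_2(k).
\]
For each $T>0$ this sequence diverges when $a$ is large. Thus, $T$ has to be
selected according to the amplitude.

\subsubsection*{Two lemmas}

For $s>0$ define the measure
\[
\omega_s(da):=\frac{s\,da}{\pi|a|\sqrt{a^2-s^2}},\qquad |a|>s .
\]
It is the law of $s/\cos\varphi$ for $\varphi$ uniform on $[0,2\pi]$. Therefore
it is a probability measure, and
$\omega_s\{|a|>R\}=\frac2\pi\arcsin\frac sR\le\frac sR$ for $R\ge s$. Its
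density is at least $s/(\pi a^2)$ for $|a|>s$ and at most $s/a^2$ for
$|a|\ge2s$.

\begin{lemma}
\label{lem1}
Let $V:[0,\infty)\to[1,\infty)$ be non-decreasing. Let $p_k$ be real polynomials
with $\deg p_k\le D^k$, $p_k(0)=1$ and $|p_k(a)|\le V(|a|)$ for all $a\in\rea$.
Then, for all $s>0$ and $R\ge2s$,
\begin{equation}
\label{key}
\int\log^-|p_k|\,d\omega_s\le
\int\log V(\min\{|a|,R\})\,\omega_s(da)+\frac{4sD^k}{R}.
\end{equation}
If $\kappa_V:=\limsup_{M\to\infty}M^{-1}\log V(M)$ is finite, the function
$\varrho(a):=\liminf_k\frac1k\log^-|p_k(a)|$ satisfies
\begin{equation}
\label{keyrat}
\int\varrho\,d\omega_s\le\frac{2s}{\pi}\,\kappa_V\log D .
\end{equation}
\end{lemma}

\begin{proof}
Any $c\in\mathbb{C}$ can be written as $c=\frac12(\zeta+\zeta^{-1})$ with
$|\zeta|\ge1$, and then
\[
|\cos\varphi-c|=\tfrac12|\zeta|\,|1-e^{\mathrm{i}\varphi}/\zeta|\,
|1-e^{-\mathrm{i}\varphi}/\zeta| .
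\]
By Jensen's formula, the mean of $\log|\cos\varphi-c|$ is
$\log(|\zeta|/2)\ge-\log2$, with equality for $c=0$. For $z\neq0$ and
$a=s/\cos\varphi$ we have
\[
\log|1-a/z|=\log|\cos\varphi-s/z|-\log|\cos\varphi| ,
\]
so this function has a non-negative integral with respect to $\omega_s$. Summing
over the zeros $z$ of $p_k$ gives
\[
\int\log^-|p_k|\,d\omega_s\le\int\log^+|p_k|\,d\omega_s .
\]
Put $d:=D^k$. By Chebyshev's inequality \cite{RIV}, a real polynomial of degree
at most $d$ that is bounded by $V(R)$ on $[-R,R]$ is bounded by
$V(R)(2|a|/R)^d$ for $|a|\ge R$. Now \eqref{key} follows from
\[
\int_{|a|>R}d\,\log\frac{2|a|}{R}\;\frac{s}{a^2}\,da
=\frac{2sd}{R}(1+\log2)\le\frac{4sd}{R}.
\]

Next, take $\kappa'>\kappa_V$ and $C$ such that $\log V(M)\le C+\kappa'M$ for
all $M$. For large $k$ we may set $R=d$, and
\[
\int\min\{|a|,d\}\,\omega_s(da)
\le\frac{2s}{\pi}\int_s^d\frac{da}{\sqrt{a^2-s^2}}+s
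\le\frac{2s}{\pi}\log\frac{2d}{s}+s .
\]
Hence the right-hand side of \eqref{key} is at most
$\frac{2s}\pi\kappa'k\log D+O(1)$. Divide by $k$, apply Fatou's lemma and let
$\kappa'\downarrow\kappa_V$.
\end{proof}

The second lemma concerns Euler steps for the heavy-ball equation
$\ddot\vartheta+2s\dot\vartheta=Z-\Psi\vartheta$, where $s>0$. In the
coordinates $\col(\vartheta+\dot\vartheta/s,\vartheta,1)$, a step of length
$T/(1+sT)$ is the matrix
\begin{equation}
\label{B}
B(T):=\frac{I+TN}{1+sT},\qquad
N:=\begin{bmatrix}0&sI-\Psi/s&Z/s\\ sI&0&0\\0&0&s\end{bmatrix}.
\end{equation}
These matrices commute, and they are affine in $(\Psi,Z)$. For a finite list
$\calt$ of positive numbers, with repetitions allowed, define
\[
B_\calt:=\prod_{T\in\calt}B(T),\qquad
\tau_1:=\sum_{T\in\calt}T,\qquad
\tau_2:=\sum_{T\in\calt}T^2,\qquad
P(M):=\prod_{T\in\calt}\sqrt{1+T^2M^2}.
\]
Let $\vartheta_\calt\in\rea^q$ be the middle block of the last column of
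$B_\calt$, and put
\[
\psi_s(\sigma):=s-\sqrt{(s^2-\sigma^2)_+}\,.
\]
This function is continuous and non-decreasing. It is positive for $\sigma>0$
and equals $s$ for $\sigma\ge s$.

\begin{lemma}
\label{lem2}
Let $\Psi$ be symmetric with $\sigma^2I\le\Psi\le M^2I$, where $\sigma\ge0$, and
let $Z=\Psi\theta$. Then
\begin{equation}
\label{errlis}
|\vartheta_\calt-\theta|\le P(M)\,
\min\Big\{1,\ (1+s\tau_1)\,e^{s^2\tau_2-\psi_s(\sigma)\tau_1}\Big\}\,|\theta| .
\end{equation}
Moreover, $|B_\calt|\le C\,P(M)$, where $C$ depends only on $s$, $M$ and
$|\theta|$.
\end{lemma}

\begin{proof}
Every $B(T)$ fixes $\col(\theta,\theta,1)$. If $X$ is the upper left
$2q\times2q$ block of $B_\calt$, the last column of $B_\calt$ is therefore
$\col\big((I-X)\col(\theta,\theta),1\big)$. In an orthonormal eigenbasis of
$\Psi$, the matrix $X$ splits into one $2\times2$ block for each eigenvalue
$\lambda$. This block is
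\[
\frac1{\Pi(s)}\prod_{T\in\calt}(I+TJ),\qquad
J:=\begin{bmatrix}0&s-\lambda/s\\ s&0\end{bmatrix},\qquad
\Pi(u):=\prod_{T\in\calt}(1+uT).
\]
Let $u^2=s^2-\lambda$, so that $J^2=u^2I$. With $E_j$ the elementary symmetric
functions of the list $\calt$, the product equals $C_0I+S_0J$, where
\[
C_0=\sum_{j\ \rm even}E_ju^j,\qquad S_0=\sum_{j\ \rm odd}E_ju^{j-1},\qquad
C_0+uS_0=\Pi(u).
\]
Its second row is $(sS_0,\ C_0)$. Consequently,
$\vartheta_\calt-\theta=-r(\Psi)\theta$ with $r(\lambda):=(C_0+sS_0)/\Pi(s)$.

Suppose that $\lambda\ge s^2$, and write $u=\mathrm{i}v$ with $0\le v\le M$. The
number $\Pi(\mathrm{i}v)$ has modulus at most $P(M)$ and argument
$\sum\arctan(vT)\in[0,v\tau_1]$. Hence $|C_0|\le P(M)$ and
$|S_0|\le\tau_1P(M)$, which also holds for $v=0$. Note that
$1+s\tau_1\le\Pi(s)$.

Suppose that $\lambda<s^2$, and take $0<u\le s$. Both $C_0$ and $S_0$ are
non-negative and non-decreasing in $u$, so $C_0+sS_0\le\Pi(s)$. The inequalities
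$E_j\le E_1E_{j-1}$ give $S_0\le\tau_1C_0$, and $C_0\le\Pi(u)$.

In both cases, with $u_0:=\sqrt{(s^2-\lambda)_+}$, we obtain
\begin{equation}
\label{cs}
\frac{|C_0|+s|S_0|}{\Pi(s)}\le
P(M)\min\Big\{1,\ (1+s\tau_1)\frac{\Pi(u_0)}{\Pi(s)}\Big\}.
\end{equation}
Furthermore,
\[
\log\frac{1+sT}{1+u_0T}\ge\frac{(s-u_0)T}{1+sT}\ge(s-u_0)T-s^2T^2 ,
\]
and $s-u_0\ge\psi_s(\sigma)$. Summing over $\calt$ proves \eqref{errlis}.
Finally, \eqref{cs} and $|J|\le\max\{s,M^2/s\}$ give
$|X|\le P(M)\max\{1,M^2/s^2\}$, which also bounds the last column of $B_\calt$.
\end{proof}

\section{Main Results}
\label{sec3}

We give first the limitations that apply to all division-free estimators. We
then show that they cannot be improved.

\begin{proposition}[Limits of performance]
\label{pro1}
Consider the LRE \eqref{lre} and any division-free estimator of degree $D$.
\begin{enumerate}
\item[{\bf L1}] If $\tilde\theta(k)\to0$ for every bounded PE regressor and
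every $|\theta|\le1$, then
\[
\int_1^\infty\frac{\log W(M)}{M^2}\,dM=\infty .
\]
\item[{\bf L2}] If this convergence is always exponential, at a rate that may
depend on $\Omega$ and $\theta$, then $\kappa>0$.
\item[{\bf L3}] If $\kappa<\infty$, then
\begin{equation}
\label{main}
\rho(\sigma)\le\frac2\pi\,\kappa\,\sigma\log D\quad\forall\sigma>0,\qquad
\int_0^\infty\frac{\rho(\sigma)}{\sigma^2}\,d\sigma\le\kappa\log D .
\end{equation}
This remains true if only PE regressors are admitted in the definition of
$\rho$.
\item[{\bf L4}] If $\log W(M)=O(M^\alpha)$ with $\alpha>1$, and
$\eta>1-1/\alpha$, there are a bounded PE regressor and $|\theta|\le1$ such that
$|\tilde\theta(k)|>\exp(-D^{\eta k})$ for infinitely many $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $W$ is infinite somewhere, {\bf L1} and {\bf L2} are trivial and the
hypotheses of {\bf L3} and {\bf L4} fail. So we assume that $W$ is finite. We
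build polynomials that satisfy the conditions of Lemma \ref{lem1}, and then
deduce the four claims.

\subsubsection*{(i) A family of test regressors}

Fix an integer $K\ge0$ and a number $A>0$, and put $\bar g:=\sum_{j\le K}g_j$.
For $a\in\rea$, let $\Omega_a$ be the regressor that vanishes outside its first
row, and whose first row equals $ae_1^\top$ at the times $0,\dots,K$ and then
cycles through
\[
ae_1^\top,\ \bar Ae_2^\top,\ \dots,\ \bar Ae_q^\top .
\]
Here $\bar A>0$ does not depend on $a$. This regressor is PE for $a\ne0$. Its
weighted Gram matrix is diagonal, with first entry at least $\bar ga^2$. We take
$\bar A$ so large that the other diagonal entries are at least $A^2$. Then
\begin{equation}
\label{lev}
\sigma(\Omega_a)\ge\sqrt{\bar g}\,|a|\qquad\text{for }|a|\le A .
\end{equation}

Run the estimator with $\Omega_a$ and $\theta=\pm e_1$, denote the errors by
$\tilde\theta^\pm(k)$, and define
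\[
p_k(a):=\tfrac12e_1^\top\big[\tilde\theta^-(k)-\tilde\theta^+(k)\big].
\]
The data are affine in $a$, so induction on \eqref{est} shows that $p_k$ is a
polynomial of degree at most $D^k$. For $a=0$ the two runs receive the same
data, whence $p_k(0)=1$. Finally,
\[
|p_k(a)|\le\max_\pm|\tilde\theta^\pm(k)|\le V(|a|),\qquad
V(M):=W(\max\{M,\bar A\}).
\]
Thus Lemma \ref{lem1} applies, with $\kappa_V=\kappa$.

\subsubsection*{(ii) Proof of {\bf L1} and {\bf L2}}

If the integral in {\bf L1} is finite, then $\log V(|a|)$ is integrable with
respect to $\omega_1$. Letting $R\to\infty$ in \eqref{key}, we see that
$\int\log^-|p_k|\,d\omega_1$ is bounded in $k$. But convergence of the estimator
gives $\log^-|p_k(a)|\to\infty$ for every $a\neq0$, which contradicts Fatou's
lemma. Under the hypothesis of {\bf L2} we have $\varrho(a)>0$ for every
$a\ne0$, and \eqref{keyrat} gives $\kappa>0$.

\subsubsection*{(iii) Proof of {\bf L3}}

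By \eqref{lev}, $\varrho(a)\ge\rho(\sqrt{\bar g}\,|a|)$ for $0<|a|\le A$. We
substitute this in \eqref{keyrat}, whose right-hand side does not depend on $A$,
and let $A\to\infty$. The result is
\begin{equation}
\label{fam}
\int_s^\infty\frac{\rho(\sqrt{\bar g}\,a)}{a\sqrt{a^2-s^2}}\,da\le\kappa\log D
\qquad\forall s>0 .
\end{equation}
Take $s=\sigma/\sqrt{\bar g}$. Since $\rho$ is non-decreasing, the left-hand
side is at least $\pi\rho(\sigma)/(2s)$. Alternatively, use
$\sqrt{a^2-s^2}\le a$ and let $s\to0$, which gives
$\sqrt{\bar g}\int_0^\infty\rho(\sigma)\sigma^{-2}d\sigma\le\kappa\log D$. Both
inequalities in \eqref{main} follow as $K\to\infty$, because $\bar g\to1$. Only
PE regressors have been used.

\subsubsection*{(iv) Proof of {\bf L4}}

Take $s=1$ and $R=D^{k/\alpha}$ in \eqref{key}. Its right-hand side is
$O(R^{\alpha-1}+D^k/R)=O(D^{(1-1/\alpha)k})$. If the claim were false,
$D^{-(1-1/\alpha)k}\log^-|p_k(a)|$ would tend to infinity for every $a\ne0$.
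This again contradicts Fatou's lemma.
\end{proof}

\begin{proposition}[A nearly optimal estimator]
\label{pro2}
Fix $D\ge2$, $\kappa_0>0$, $s>0$ and $\varepsilon\in(0,1)$. There is a
finite-dimensional division-free estimator of degree $D$, with at most
$C(D,\varepsilon)q^2$ states, that has the following properties for the LRE
\eqref{lre}.
\begin{enumerate}
\item[{\bf F1}] For every bounded $\Omega$ and every $\theta$, the state is
bounded and $|\tilde\theta(k)|\le e^{\kappa_0\|\Omega\|}|\theta|$ for all $k$.
\item[{\bf F2}] If $\Omega$ is also IE, then $\tilde\theta(k)\to0$
exponentially. Moreover,
\[
\rho(\sigma)\ge(1-\varepsilon)\,\frac2\pi\,\kappa_0\,\psi_s(\sigma)\log D
\qquad\forall\sigma>0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The estimator applies Lemma \ref{lem2} to Euler steps of roughly harmonic size.
Such steps keep $\log P(M)$ linear in $M$, but their sum grows only like the
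logarithm of their number. We therefore need to perform almost $D^k$ of them in
$k$ samples. The proof has four parts: the choice of the steps, their fast
evaluation, the schedule, and the error analysis.

\subsubsection*{(i) Choice of the steps}

Fix an integer $m\ge2$ and put $Q:=D^m$. For $c>0$ and integers $0\le l_0\le L$,
let $\calt(c,l_0,L)$ be the list that contains
\[
Q^l\ \text{ copies of }\ \frac{c}{hQ^l},\qquad h=2,\dots,Q,\qquad l_0\le l<L .
\]
The integer $l_0$ is zero in this proof, and is included for later use. Since
$\sum_{h=2}^Qh^{-1}\ge\log(Q/2)\ge(m-1)\log D$, we have
\begin{equation}
\label{tau1}
\tau_1\ge c\,(L-l_0)(m-1)\log D .
\end{equation}
Label the copies that belong to $(h,l)$ with the integers
$j\in\big((h-1)Q^l,hQ^l\big]$. These intervals partition $(Q^{l_0},Q^L]$, and
the step with label $j$ is at most $c/j$. Euler's product
$\prod_{j\ge1}(1+y^2/j^2)=\sinh(\pi y)/(\pi y)\le e^{\pi y}$ for $y>0$, and the
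bound $\log P(M)\le\frac12\tau_2M^2$, now give
\begin{equation}
\label{tau2}
\tau_2\le c^2Q^{-l_0},\qquad
\log P(M)\le\min\Big\{\frac\pi2cM,\ \frac12c^2M^2Q^{-l_0}\Big\}.
\end{equation}

\subsubsection*{(ii) Fast evaluation}

Suppose that a pair $(\Psi,Z)$ is stored. Define
$G_l:=\prod_{h=2}^QB\big(c/(hQ^l)\big)$ for $l\ge l_0$, and $G_l:=I$ for
$l<l_0$. Then $B_\calt=\prod_{l<L}G_l^{Q^l}$. This matrix is obtained from $U=I$
through the $L$ passes
\[
U\leftarrow U^Q\,G_l,\qquad l=L-1,\dots,0 .
\]
One pass takes $m+1$ samples. In each of the first $m$ samples we replace $U$ by
$U^D$. At the same time we build $G_l$ with a product tree. Its factors, padded
with identity matrices, are $Q=D^m$ matrices that are affine in $(\Psi,Z)$. In
the first sample they are multiplied in groups of $D$, which fills $Q/D$ matrix
registers. In each subsequent sample the results are again multiplied in groups
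of $D$. After $m$ samples we have both $U^Q$ and $G_l$, and the last sample
multiplies them.

All these updates have degree at most $D$, and the number of registers does not
depend on $L$. At any time, each matrix register holds $B_{\calt'}$ for some
sublist $\calt'$ of $\calt$. Indeed, the exponent of $G_l$ in $U$ never exceeds
its final value $Q^l$.

\subsubsection*{(iii) The schedule}

The data are accumulated by
\begin{equation}
\label{acc}
\Psi(k+1)=\Psi(k)+g_k\Omega^\top(k)\Omega(k),\qquad
Z(k+1)=Z(k)+g_k\Omega^\top(k)Y(k),
\end{equation}
with zero initial conditions. Then $Z(k)=\Psi(k)\theta$ and
$0\le\Psi(k)\le\|\Omega\|^2I$, and $\lambda_{\min}(\Psi(k))$ tends to
$\sigma^2(\Omega)$.

Fix $\delta>0$ and an integer $n_p\ge2$, and set
$k_\nu:=\nu+\lfloor(1+\delta)^\nu\rfloor$. We use $n_p$ copies of the registers
of part (ii), with the matrix registers initially equal to $I$ and the stored
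pairs equal to zero. For $\nu\ge n_p$, {\em job} $\nu$ uses copy number
$\nu\bmod n_p$ during the samples $k_{\nu-n_p},\dots,k_\nu-1$. In its first
sample, it stores $\Psi(k_{\nu-n_p})$ and $Z(k_{\nu-n_p})$ and resets its matrix
registers to $I$. It then evaluates $B_\calt$ for a list
$\calt=\calt(c,l_0,L_\nu)$, where
\[
L_\nu:=\Big\lfloor\frac{k_\nu-k_{\nu-n_p}-2}{m+1}\Big\rfloor ,
\]
and waits if any time is left. In its last sample, it sets
$\hat\theta(k_\nu):=\vartheta_\calt$. At all other times $\hat\theta$ is held
constant.

The schedule and the coefficients in \eqref{B} do not depend on the data. Hence
this is a division-free estimator of degree $D$, with $O(n_pQq^2)$ states. If
$\nu=\nu(k)$ is defined by $k_\nu\le k<k_{\nu+1}$, then
\begin{equation}
\label{chi}
\liminf_{k\to\infty}\frac{(m-1)L_\nu}{k}\ge
\chi:=\frac{m-1}{m+1}\cdot\frac{1-(1+\delta)^{-n_p}}{1+\delta}.
\end{equation}
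We choose $m$ large, $\delta$ small and then $n_p$ large, so that
$\chi\ge1-\varepsilon$.

\subsubsection*{(iv) Error analysis}

Take $l_0=0$ and $c=2\kappa_0/\pi$ in every job, and put $M:=\|\Omega\|$. By
\eqref{tau2}, $P(M)\le e^{\kappa_0M}$ for all the lists and their sublists.
Lemma \ref{lem2} then proves {\bf F1}. For $k_\nu\le k<k_{\nu+1}$ and
$\nu\ge n_p$ it also gives
\[
|\tilde\theta(k)|\le
(1+s\tau_1)\exp\big(\kappa_0M+s^2c^2-\psi_s(\sigma_\nu)\tau_1\big)|\theta| ,
\]
where $\tau_1$ refers to job $\nu$ and
$\sigma_\nu:=\lambda_{\min}^{1/2}(\Psi(k_{\nu-n_p}))\to\sigma(\Omega)$. By
\eqref{tau1} and \eqref{chi}, $\liminf_k\tau_1/k\ge c\chi\log D$. Therefore, if
$\Omega$ is IE,
\[
\liminf_{k\to\infty}\frac1k\log\frac1{|\tilde\theta(k)|}\ge
c\,\chi\,\psi_s(\sigma(\Omega))\log D>0 ,
\]
which proves {\bf F2}.
\end{proof}

\begin{corollary}[The optimal rate]
\label{cor1}
Fix $D\ge2$, $\kappa_0>0$ and $\sigma_0>0$. Over all division-free estimators of
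degree $D$ with $\kappa\le\kappa_0$,
\[
\sup\rho(\sigma_0)=\frac2\pi\,\kappa_0\,\sigma_0\log D,\qquad
\sup\int_0^\infty\frac{\rho(\sigma)}{\sigma^2}\,d\sigma=\kappa_0\log D .
\]
The suprema are the same over finite-dimensional estimators with bounded state
and $W(M)\le e^{\kappa_0M}$ for all $M$.
\end{corollary}

\begin{proof}
The upper bounds are {\bf L3}. For the lower bounds, use Proposition \ref{pro2}
with $s=\sigma_0$. We have $\psi_s(s)=s$ and, integrating by parts,
\[
\int_0^\infty\frac{\psi_s(\sigma)}{\sigma^2}\,d\sigma
=\int_0^s\frac{d\sigma}{\sqrt{s^2-\sigma^2}}=\frac\pi2 .
\qedhere
\]
\end{proof}

Other lists of steps show that {\bf L1} and {\bf L4} are also sharp, and that
any superexponential allowance for the peak removes the limit on the rate.

\begin{proposition}[Smaller and larger peaks]
\label{pro3}
Fix $D\ge2$. For each function $w:[0,\infty)\to[0,\infty)$ below, there is a
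finite-dimensional division-free estimator of degree $D$ with bounded state and
$W(M)\le e^{1+w(M)}$ that has the stated property for every bounded IE regressor
and every $\theta$.
\begin{enumerate}
\item[{\bf W1}] If $w(M)/\sqrt M$ is non-decreasing and $w(M)/M$ is
non-increasing on $(0,\infty)$, and $\int_1^\infty w(M)M^{-2}dM=\infty$, then
$\tilde\theta(k)\to0$.
\item[{\bf W2}] If $w(M)/M\to\infty$, then $\tilde\theta(k)\to0$ faster than
every exponential.
\item[{\bf W3}] If $w(M)=M^\alpha$ with $1<\alpha\le2$, and
$0<\eta<1-1/\alpha$ is prescribed, then $|\tilde\theta(k)|\le\exp(-D^{\eta k})$
for all large $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
We keep \eqref{acc} and take $s=1$. In each case we select lists with
$\log P(M)\le1+w(M)$ and with $\tau_2$ bounded. By Lemma \ref{lem2}, the state
is then bounded and $W$ has the required bound. Under IE, the lemma also gives
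$|\tilde\theta(k)|\le e^{-c_0\tau_1}$ for some $c_0>0$ and all large $k$,
provided that $\tau_1\to\infty$. Here $\tau_1$ refers to the last completed job.
It remains to choose the lists and to estimate $\tau_1$.

\subsubsection*{(i) Proof of {\bf W1}}

The assumptions make $w$ an increasing homeomorphism of $(0,\infty)$. Put
$T_j:=1/w^{-1}(3j)$ for $j\ge1$. The number of indices with $1/T_j\le t$ is
$n(t):=\lfloor w(t)/3\rfloor$. Hence
\begin{align*}
\frac12\sum_j\log(1+T_j^2M^2)&=\int_0^\infty\frac{n(t)M^2}{t(t^2+M^2)}\,dt\\
&\le\frac{w(M)}3\Big[\int_0^M\frac{dt}{\sqrt{tM}}+\int_M^\infty\frac{M}{t^2}\,dt\Big]=w(M).
\end{align*}
In particular, $\sum_jT_j^2<\infty$. On the other hand,
$\sum_jT_j=\int_0^\infty n(t)t^{-2}dt=\infty$. We run the jobs one after
another. Job $\nu$ stores the current pair $(\Psi,Z)$, multiplies
$B(T_1),\dots,B(T_\nu)$ at one factor per sample, and writes its result into
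$\hat\theta$. The degree is two, and $\tau_1\to\infty$.

\subsubsection*{(ii) Proof of {\bf W2}}

Use the estimator of Proposition \ref{pro2} with $l_0=\lfloor L_\nu/2\rfloor$ in
job $\nu$. For each integer $c\ge1$, choose $M_c\ge1$ such that
$w(M)\ge\pi cM/2$ for $M\ge M_c$. In job $\nu$, take the largest integer
$c\le\nu$ with $c^2M_c^2Q^{-l_0}\le1$, or the empty list if there is none. Then
\eqref{tau2} gives $\tau_2\le1$. It also gives $\log P(M)\le w(M)$ for
$M\ge M_c$ and $\log P(M)\le\frac12$ for $M<M_c$. Since $c\to\infty$ with $\nu$,
\eqref{tau1} and \eqref{chi} yield $\tau_1/k\to\infty$.

\subsubsection*{(iii) Proof of {\bf W3}}

Use the same estimator with $l_0=L_\nu-1$ and
$c=\frac12Q^{l_0(1-1/\alpha)}$, and with the empty list if $L_\nu=0$. Since
$\alpha\le2$, \eqref{tau2} gives $\tau_2\le1$. A minimum is bounded by any
weighted geometric mean, so
\[
\log P(M)\le\frac\pi2\,(cM)^{2-\alpha}\big(c^2M^2Q^{-l_0}\big)^{\alpha-1}
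=\frac{\pi}{2^{1+\alpha}}M^\alpha\le M^\alpha .
\]
By \eqref{tau1} and \eqref{chi},
$\liminf_k\frac1k\log\tau_1\ge\chi(1-1/\alpha)\log D$. It suffices to choose
$\chi$ such that $\chi(1-1/\alpha)>\eta$.
\end{proof}

\section{Discussion}
\label{sec4}

Table \ref{tab1} summarizes the results, and some comments follow.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{l|l}
\hline\hline
Allowed growth of $\log W(M)$ & Best guarantee for all bounded IE regressors\\
\hline
$M/\log^2M$ & no convergence\\
$M/\log M$ & convergence, but not exponential\\
$\kappa M$ & rate $\frac2\pi\kappa\sigma\log D$ at a prescribed level $\sigma$\\
$M^\alpha$, $1<\alpha\le2$ & error $\exp(-D^{\eta k})$, with $\eta=1-1/\alpha$\\
\hline\hline
\end{tabular}
\caption{Division-free estimators of degree $D$. In the last two rows, the rate
and the exponent $\eta$ are suprema.}
\label{tab1}
\end{table}

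\bul
The CT estimator of \cite{KORetal} has $W\equiv1$ and a rate that is bounded
below independently of $\sigma$. By {\bf L1}, the first property cannot be kept
by a convergent division-free DT estimator. By {\bf L3}, the second one forces
$\kappa=\infty$. This covers explicit Runge--Kutta and multistep discretizations
of any order, with any prescribed sequence of steps. It also covers every
polynomial choice of the free signals of the generator, static or dynamic, when
it is followed by a polynomial update law. A small fixed step may work well on a
known range of amplitudes, and Proposition \ref{pro1} describes what must then
happen outside that range.

\bul
One division per sample removes the obstruction. With \eqref{acc}, the law
\[
\hat\theta(k+1)=\hat\theta(k)+\frac{Z(k)-\Psi(k)\hat\theta(k)}{1+\tr\Psi(k)}
\]
has $W\equiv1$ and converges exponentially under IE, as does the estimator in
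\cite[Corollary 2]{ORTROMARA}. Our bounds therefore measure what normalization
is worth. They do not apply to estimators that use saturations or
data-dependent switching, which are not polynomial either.

\bul
The integral in \eqref{main} plays the role of Bode's sensitivity integral
\cite{BOD}, with amplitude in place of frequency. Fast convergence at small
amplitudes is paid for by peaking at large ones, and weak excitation is the most
expensive. For instance, a guarantee $\rho(\sigma)\ge c\sigma$ with $c>0$ for
all small $\sigma$ already makes the integral diverge. In contrast, the rate
bound in {\bf F2} behaves like $\sigma^2$ near zero.

\bul
Time-varying coefficients are not needed for exponential convergence itself. Use
\eqref{acc} with $g_k=2^{-k-1}$, generated by $g_{k+1}=g_k/2$, and add
\begin{align*}
T(k+1)&=T(k)-T^2(k),\qquad T(0)=\tfrac12,\\
v(k+1)&=v(k)+T(k)\big[1-(1+\tr\Psi(k))v(k)\big],\qquad v(0)=0,\\
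\hat\theta(k+1)&=\hat\theta(k)+v(k)\big[Z(k)-\Psi(k)\hat\theta(k)\big].
\end{align*}
This estimator is time-invariant and has degree three. The sequence
$T(k)=\frac12\prod_{j<k}(1-T(j))$ decreases to zero, so it is not summable. For
large $k$, $v(k+1)$ is a convex combination of $v(k)$ and $1/(1+\tr\Psi(k))$,
with weight at least $T(k)$ on the latter. Hence
$v(k)\to1/(1+\tr\Psi(\infty))$. Under IE, the matrix $I-v(k)\Psi(k)$ that
propagates $\tilde\theta$ then has a limit of norm less than one. We do not
claim that this estimator has an optimal peak.

\bul
The purpose of Proposition \ref{pro2} is to identify the optimal constants. The
dimension of the estimator grows quickly as $\varepsilon\to0$, its analysis
assumes exact arithmetic and noise-free data, and the decaying weights in
\eqref{acc} make it unsuitable for time-varying parameters.

\section{Application to Identification of LTI Systems}
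\label{sec5}

In system identification the regressor is produced by the plant, so the test
regressors of Section \ref{sec3} may not be available. The integral constraint
holds nevertheless. Consider two DT LTI plants with parameter vectors
$\theta^+\ne\theta^-$ and zero initial conditions. Both are driven by $u=au_0$,
where $u_0$ is any fixed input and $a\in\rea$. The identifier is of the form
\eqref{est}, with the input and the output of the plant in place of
$(\Omega,Y)$. Let $\mathcal{E}_k(a)$ be the larger of the norms of the two
parameter errors at time $k$, and define
\[
\kappa_u:=\limsup_{M\to\infty}\frac1M\log\sup_{k\ge0,\,|a|\le M}\mathcal{E}_k(a),\qquad
\rho_u(a):=\liminf_{k\to\infty}\frac1k\log\frac1{\mathcal{E}_k(a)} .
\]

\begin{corollary}
\label{cor2}
If $\kappa_u<\infty$, then
\[
\int_{-\infty}^\infty\frac{\rho_u(a)}{a^2}\,da\le2\kappa_u\log D .
\]
In particular, if both plants are identified exponentially for a set of
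amplitudes $a$ of positive measure, then $\kappa_u>0$.
\end{corollary}

\begin{proof}
Both records are linear in $a$ and vanish for $a=0$. With
$\xi:=\theta^+-\theta^-$, the polynomials
$p_k(a):=\xi^\top[\tilde\theta^-(k)-\tilde\theta^+(k)]/|\xi|^2$ therefore have
degree at most $D^k$ and satisfy $p_k(0)=1$ and
$|p_k(a)|\le2\mathcal{E}_k(a)/|\xi|$. Lemma \ref{lem1} applies with
$V(M):=2|\xi|^{-1}\sup_{k,|a|\le M}\mathcal{E}_k(a)$, for which
$\kappa_V=\kappa_u$ and $\varrho\ge\rho_u\ge0$. In \eqref{keyrat}, bound the
density of $\omega_s$ from below by $s/(\pi a^2)$, divide by $s/\pi$, and let
$s\to0$.
\end{proof}

The bound holds whether or not $u_0$ is sufficiently rich. Conversely, for a
stable plant of known order, the regressor of past inputs and outputs is
generated by a delay line and is bounded for bounded inputs. Proposition
\ref{pro2} then gives a division-free identifier that converges exponentially
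whenever this regressor is IE, with no knowledge of the input amplitude. We do
not claim that the constant in Corollary \ref{cor2} is optimal for a given pair
of plants.

\section{Conclusions and Future Research}
\label{sec6}

For the noise-free LRE \eqref{lre}, interval excitation is enough for
exponential convergence in DT, even with no division and no prior bound on the
regressor. The price is exponential peaking. For updates of degree $D$ and
peaking exponent $\kappa$, the supremum of the rates that can be guaranteed at
excitation level $\sigma$ is $\frac2\pi\kappa\sigma\log D$.

Three questions are not answered here. The first is whether this value can be
approached with time-invariant coefficients. The second is to describe all the
functions $\rho$ that can be attained simultaneously at every level. The third
is how noise and rounding errors modify the trade-off.

\appendix
\section{List of Acronyms}

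\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{l|l}
\hline\hline
CT & Continuous time\\
DREM & Dynamic regressor extension and mixing\\
DT & Discrete time\\
IE & Interval excitation\\
LRE & Linear regression equation\\
LTI & Linear time-invariant\\
PE & Persistent excitation\\
\hline\hline
\end{tabular}
\end{center}

\end{document}
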